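# Information bounds on thin parameter sets: the price of a fractional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the parameter of a smooth $s$-dimensional model be restricted to an arbitrary compact set. We show that the upper limit of $n$ times the minimax risk, for quadratic loss normalized by Fisher information, is at least the Assouad dimension of the set. Given a uniformly efficient estimator, the classical value $s$ occurs exactly when this dimension is $s$. Our main result is that the bound is best possible if and only if the dimension is an integer. For dimension $s-\varepsilon$, with $\varepsilon$ small, the largest possible saving on the classical value has order $\varepsilon^2\log(1/\varepsilon)$ if $s=1$, order $\varepsilon\log\log(1/\varepsilon)/\log(1/\varepsilon)$ if $s=2$, and order $\varepsilon$ if $s\ge3$. In the infinite dimensional white noise model the bound is attained in every real dimension $\alpha\ge1$.

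*Key words:* van Trees inequality, minimax risk, lower bounds, Assouad dimension, tangent measures.

## 1. Introduction

The normalized risk inequality of Gill and Levit (1995, formula (13)) says that estimating $s$ parameters from $n$ observations costs at least $s/n-O(n^{-2})$. It needs a smooth prior, and so a parameter set with interior. Their Theorem 4 has a corresponding richness assumption, which asks the model to contain open pieces of exponential families. Recent refinements of the van Trees inequality (Gassiat and Stoltz, 2024; Young, 2026) still use prior densities. We ask how far the assumption of an interior can be weakened, and what takes the place of $s$ when the classical bound fails.

Metric dimension has been used to control the risk up to constant factors since Le Cam (1973) and Birgé (1983). For exact constants, the closest work known to us is by Wu and Verdú (2011). They show in the normal model that the upper limit of the normalized Bayes risk is at least the information dimension of the prior. They also find that this risk oscillates for the Cantor distribution. Barron and Hengartner (1998) use a related averaging over sample sizes to study superefficiency.

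Information dimension does not answer our question. It vanishes for every prior on $\{0,1,\frac12,\frac13,\dots\}$, and we shall see that the full classical bound holds on this set. In Section 3 we apply the method of Wu and Verdú to magnified pieces of the parameter set. This gives a bound by the Assouad dimension. An explicit estimator then yields necessary and sufficient conditions for the classical bound.

The harder question is whether the new bound can itself be improved. Section 4 shows that, for fixed $s$, it can be improved at every non-integer dimension, uniformly over sets and smooth models, and at no integer. The proof adapts the magnification argument for Marstrand's (1964) density theorem to least favourable priors. Section 5 finds the exact order of the possible saving on the classical bound when the dimension is close to $s$. The cases $s=1$, $s=2$ and $s\ge3$ are all different. Section 6 shows that in the white noise model no improvement is possible at any dimension $\alpha\geq1$.

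## 2. Reduction to finite sets

We observe a sample of size $n$ from a density $f_\theta$, where $\theta$ belongs to an open set $U\subseteq\mathbb R^s$.

**Assumptions:**

1) The map $\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable in $L^2$, and the information matrix $\mathcal I(\theta)$ is non-singular.
2) $\Theta$ is a non-empty compact subset of $U$.

Define
$$r_n(\Theta)=\inf_{\widehat\theta}\sup_{\theta\in\Theta}n\,\mathrm E_\theta(\widehat\theta-\theta)^\top\mathcal I(\theta)(\widehat\theta-\theta),\qquad r(\Theta)=\limsup_{n\to\infty}r_n(\Theta).$$

Write $\mathbb B(x,t)$ for a closed ball. The *Assouad dimension* $\dim\Theta$ is the infimum of those $\beta$ for which there is a $C$ such that, whenever $0<t<\ell$, every set $\Theta\cap\mathbb B(x,\ell)$ can be covered by $C(\ell/t)^\beta$ balls of radius $t$. By compactness only small $\ell$ matter. This dimension is at least as large as the Hausdorff and box dimensions; see Fraser (2020). The best possible lower bound in terms of dimension is
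$$\kappa_s(\alpha)=\inf\{r(\Theta):\dim\Theta\ge\alpha\},\qquad 0\le\alpha\le s,$$
where the infimum is over all models and sets satisfying 1) and 2).

Let $Z$ be a standard normal vector, with density $\phi$. For compact $B$, let $\sigma^2M(B,\sigma)$ be the minimax quadratic risk for estimating $y\in B$ from $y+\sigma Z$. By the minimax theorem this is the supremum of the Bayes risks of finitely supported priors. Put
$$M(B)=M(B,1),\qquad \rho(B)=\sup_{\sigma>0}M(B,\sigma).$$
Positive constants $c,C$ may change from line to line.

Call a finite set $B$ a *tangent set* if there are $t_j\to\infty$, points $\theta_j\to\theta_*$ of $\Theta$, and points $\theta_{j,b}\in\Theta$ such that
$$t_j\,\mathcal I(\theta_*)^{1/2}(\theta_{j,b}-\theta_j)\to b,\qquad b\in B.$$
Dilates of tangent sets are tangent sets.

**Lemma 1.** *(i) With this notation and $n_j\sim t_j^2$, we have $M(B)\le\liminf_j r_{n_j}(\Theta)$. In particular $\rho(B)\le r(\Theta)$.*

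*(ii) If $0<\beta<\dim\Theta$, then for all large $T$ there is a $1$-separated tangent set with diameter at most $T$ and at least $T^\beta$ points.*

**Proof.** Assumption 1) gives local asymptotic normality uniformly on compact sets (Bickel et al., 1993, Section 2.1). Hence the experiments with $n_j$ observations and parameters $\theta_{j,b}$ converge to $(\mathcal N(b,\mathrm{Id}):b\in B)$. The losses converge to squared error. By the asymptotic minimax theorem (Le Cam, 1986), the minimax risk in the limit is at most the lower limit of the minimax risks. This proves (i).

For (ii), take $\beta<\beta'<\dim\Theta$ and any $L>1$. Suppose that for all small $t$ and all $x\in\Theta$, every $t$-separated subset of $\Theta\cap\mathbb B(x,Lt)$ had fewer than $L^{\beta'}$ points. A maximal such subset gives a covering by balls of radius $t$ centred in $\Theta$. Iterating these coverings would give $\dim\Theta\le\beta'$.

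So there are such subsets with $\lceil L^{\beta'}\rceil$ points for a sequence $t\to0$. After rescaling, a subsequence converges. This gives a $1$-separated tangent set of diameter at most $CL$, where $C$ depends only on the extreme eigenvalues of $\mathcal I$ on $\Theta$. Take $L=T/C$. □

We also need some identities in the normal model. Let $\nu$ be a non-zero measure of *exponential growth*, meaning that $\nu(\mathbb B(0,t))\le Ce^{Ct}$. Let $\delta_{\nu,\sigma}$ be the posterior mean for the possibly improper prior $\nu$, and set
$$R_\nu(y,\sigma)=\sigma^{-2}\,\mathrm E|\delta_{\nu,\sigma}(y+\sigma Z)-y|^2,$$
$$F_\nu(y,\sigma)=\mathrm E\log\int\exp\Big(\frac{Z\cdot(v-y)}\sigma-\frac{|v-y|^2}{2\sigma^2}\Big)\nu(\mathrm dv).$$
Then
$$\sigma\frac{\partial F_\nu}{\partial\sigma}=R_\nu,\qquad \nabla_yF_\nu=\sigma^{-2}\big(\mathrm E\,\delta_{\nu,\sigma}(y+\sigma Z)-y\big).\tag1$$
The second formula is direct differentiation. For the first, write $t=1/\sigma$, $w=v-y$, and $\langle\cdot\rangle$ for posterior expectation. Gaussian integration by parts gives
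$$\partial_tF_\nu=\mathrm E\langle Z\cdot w-t|w|^2\rangle=-t\,\mathrm E|\langle w\rangle|^2.$$
These operations are justified by the locally uniform bound $\langle|w|^2\rangle\le C(1+|Z|^2)$, which follows from Jensen's inequality applied to $\langle e^{t^2|w|^2/4}\rangle$. The first formula in (1) is a case of the identity of Verdú (2010).

Jensen's inequality, and the bound $Z\cdot x\le|Z|^2+|x|^2/4$, give
$$\log\int e^{-|v-y|^2/2\sigma^2}\nu(\mathrm dv)\ \le\ F_\nu(y,\sigma)\ \le\ s+\log\int e^{-|v-y|^2/4\sigma^2}\nu(\mathrm dv).\tag2$$

If $\nu$ is a probability measure on a finite set, then $b(\sigma)=\int R_\nu(y,\sigma)\nu(\mathrm dy)$ is its normalized Bayes risk. Also $H(\sigma)=-\int F_\nu(y,\sigma)\nu(\mathrm dy)$ is the mutual information between parameter and observation. Thus (1) contains the formula of Guo, Shamai and Verdú (2005),
$$H(\sigma)=\int_\sigma^\infty b(\tau)\frac{\mathrm d\tau}\tau.\tag3$$

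## 3. An asymptotic dimension bound

**Theorem 1.** *Under 1) and 2), $r(\Theta)\ge\dim\Theta$.*

**Proof.** Let $B$ be $1$-separated, with $N$ points, diameter at most $T$, and $\rho(B)\le\rho$. Give it the uniform prior. Since $b(\sigma)\le T^2/\sigma^2$, we have $H(T)\le\frac12$.

At noise level $\sigma_0=1/\log T$, the point of $B$ nearest to the posterior mean is wrong with probability at most $4\rho\sigma_0^2$. Fano's inequality and (3) give
$$\int_{\sigma_0}^Tb(\sigma)\frac{\mathrm d\sigma}\sigma\ \ge\ (1-4\rho\sigma_0^2)\log N-2.\tag4$$
The left side is at most $\rho(\log T+\log\log T)$. Apply this to the sets of Lemma 1(ii), with $\rho=r(\Theta)$ assumed finite. Let $T\to\infty$ and then $\beta\uparrow\dim\Theta$. □

For a converse we add an assumption, used only in Theorem 2 and its examples.

3) There are estimators $\widetilde\theta_n$ such that, whenever $\theta_n\to\theta$ in $\Theta$, the law of $\sqrt n(\widetilde\theta_n-\theta_n)$ under $\theta_n$ converges to $\mathcal N(0,\mathcal I(\theta)^{-1})$, together with its second moments.

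Standard sufficient conditions are in Ibragimov and Has'minskii (1981, Chapter III).

Call a closed cube with sides parallel to the axes *$k$-full* if all of its $k^s$ congruent closed subcubes meet $\Theta$. The connection between such cubes and Assouad dimension is well known; see Luukkainen (1998).

**Theorem 2.** *Under 1)–3):*

*(i) $r(\Theta)=s$ if and only if $\dim\Theta=s$;*

*(ii) $r_n(\Theta)\to s$ if and only if, for every $k$, there are $k$-full cubes of every sufficiently small side length.*

**Proof.** Assumption 3) gives $r(\Theta)\le s$. Sufficiency in (i) is therefore Theorem 1.

Under the condition in (ii), there are $k_n\to\infty$ and $k_n^2$-full cubes of side $k_n/\sqrt n\to0$. Along any subsequence on which their centres converge, every finite set is a tangent set with scaling $\sqrt n$. The van Trees inequality on large cubes and the minimax theorem give $\sup_BM(B)=s$, the supremum being over finite sets. Lemma 1(i) now proves sufficiency.

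For necessity, we show that for each $k$ there are $L,c>0$ with the following property. Along any sequence of $n$ for which no cube of side $L_n/\sqrt n$ is $k$-full, where $L\le L_n\le2L$, we have $\limsup r_n\le s-c$.

This gives necessity in (ii). It also gives necessity in (i). Indeed, if $\dim\Theta<\beta<s$, then $\Theta$ meets at most $Ck^\beta$ of the subcubes of any cube, so for large $k$ no cube is $k$-full.

Tile $\mathbb R^s$ by cubes $Q$ of side $L_n$. In each, let $x_Q$ be the centre of a subcube missing $\sqrt n\,\Theta$. Let $\chi$ be a smooth probability density supported in the unit ball, and put
$$V(z)=\sum_Q\int_Q\int_0^1(x-x_Q)\,\chi\big(z-x_Q-t(x-x_Q)\big)\,\mathrm dt\,\mathrm dx.$$
For fixed $L$ this field is bounded and Lipschitz uniformly in $n$, and
$$\operatorname{div}V(z)=-1+L_n^s\sum_Q\chi(z-x_Q).$$
Let $W\sim\mathcal N(0,\mathcal I(\theta)^{-1})$. If $L$ is large enough, then for all $\theta\in\Theta$,
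$$\mathrm E\operatorname{div}V(\sqrt n\theta+W)\le-1+CL^s\,\mathrm P\big(|W|\ge L/(2k)-1\big)\le-\tfrac12 .$$
By 3) and integration by parts, the estimator $\widetilde\theta_n+an^{-1/2}V(\sqrt n\,\widetilde\theta_n)$, with $a>0$, has normalized risk at most
$$s+2a\,\mathrm E\operatorname{div}V(\sqrt n\theta+W)+Ca^2+o(1)\le s-a+Ca^2+o(1),$$
uniformly on $\Theta$. Choose $a$ small. □

**Examples.** Let $s=1$. For $\Theta=\{0,1,\frac12,\frac13,\dots\}$ the gaps in $[0,\ell]$ are $O(\ell^2)$, so $r_n\to1$.

Next let $\Theta$ consist of $0$ and the points $i2^{-m^2}$, $1\le i\le m$, $m\ge1$. Then $\dim\Theta=1$. However, for large $m$ no interval of length $2^{-m^2-1}$ is $3$-full, so $\liminf r_n<1$. Thus the upper limit in Theorem 1 cannot be replaced by a lower limit. □

## 4. Non-integer dimensions

**Theorem 3.** *Let $0\le\alpha\le s$. Then $\kappa_s(\alpha)=\alpha$ if $\alpha$ is an integer, and $\kappa_s(\alpha)>\alpha$ otherwise.*

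Near equality in Theorem 1 forces one prior to be nearly least favourable at most noise levels. We pass to a limit whose Bayes rule has the same normalized risk at every point of its support and at every noise level. Then we use the geometric scheme of Marstrand's theorem (see Mattila, 1995, Chapter 14), with the bias in the role of the centre of mass. We need a compactness lemma.

**Lemma 2.** *Suppose $F_{\nu_j}(0,1)=0$ and $F_{\nu_j}(0,\sigma)\le C\sigma$ for all $j$ and all $\sigma\ge1$. Then a subsequence converges vaguely to a non-zero measure $\nu$ of exponential growth. Along it, $F_{\nu_j}(\cdot,\sigma)\to F_\nu(\cdot,\sigma)$ locally uniformly for each $\sigma$.*

**Proof.** By (2), $\nu_j(\mathbb B(0,t))\le e^{1/2+Ct}$ for $t\ge1$, and $\int e^{-|v|^2/4}\mathrm d\nu_j\ge e^{-s}$. Hence a subsequence converges vaguely, and some fixed ball has mass bounded away from zero.

The integrals inside the logarithm defining $F_{\nu_j}$ converge locally uniformly in $(y,Z)$. Their logarithms are bounded in absolute value by $C(1+|Z|^2)$, locally uniformly in $y$. Apply dominated convergence. □

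**Proof of Theorem 3.** If $\alpha$ is an integer, take an $\alpha$-dimensional cube in the model $\mathcal N(\theta,\mathrm{Id})$. Projecting the sample mean on its affine span gives normalized risk $\alpha$. With Theorem 1 this proves $\kappa_s(\alpha)=\alpha$.

Conversely, suppose $\kappa_s(\alpha)=\alpha>0$. Call a non-zero measure $\nu$ of exponential growth *balanced* if
$$F_\nu(y,\sigma)=F_\nu(y,1)+\alpha\log\sigma\qquad(y\in\operatorname{supp}\nu,\ \sigma>0).\tag5$$

*Step 1: priors with nearly constant risk.* By Lemma 1 there are $1$-separated finite sets $B_j$ with
$$\operatorname{diam}B_j\le T_j\to\infty,\qquad \#B_j\ge T_j^{\alpha-1/j},\qquad \rho(B_j)\le\rho_j:=\alpha+1/j.$$
Let $\mu_j$ be uniform on $B_j$, with normalized Bayes risk $b_j(\sigma)\le\rho_j$. By (4), the average of $\rho_j-b_j(e^l)$ over $l\in[-\log\log T_j,\log T_j]$ tends to zero.

Fix $j$ and $\sigma$. Let $\delta^*$ be minimax on $B_j$, and put $\Delta(y)^2=\sigma^{-2}\mathrm E_y|\delta^*-\delta_{\mu_j,\sigma}|^2$. The projection property of the posterior mean gives $\int \Delta^2\mathrm d\mu_j\le\rho_j-b_j$. The triangle inequality gives $R_{\mu_j}\le(\sqrt{\rho_j}+\Delta)^2$ on $B_j$. Therefore
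$$\int|R_{\mu_j}-\rho_j|\,\mathrm d\mu_j=2\int(R_{\mu_j}-\rho_j)_+\,\mathrm d\mu_j+\rho_j-b_j\le7\sqrt{\rho_j(\rho_j-b_j)}.$$

It follows that the functions $l\mapsto\int|R_{\mu_j}(y,e^l)-\alpha|\,\mu_j(\mathrm dy)$ have averages tending to zero over intervals whose lengths tend to infinity. They are uniformly bounded on the whole line, so their convolutions with $e^{-|l|}$ have the same property. After dilating each $B_j$ suitably, we thus have $\int D_j\,\mathrm d\mu_j\to0$, where
$$D_j(y)=\int_{-\infty}^\infty|R_{\mu_j}(y,e^l)-\alpha|\,e^{-|l|}\,\mathrm dl.$$

*Step 2: a balanced measure exists.* Draw $y$ from $\mu_j$, observe $y+Z$, and draw $y'$ from the posterior. Then $y'$ also has law $\mu_j$. Hence there are $y_j\in B_j$ with
$$D_j(y_j)+\mathrm E\big(D_j(y')\mid y=y_j\big)\to0.$$
Translate $y_j$ to $0$, and let $\nu_j$ be the multiple of $\mu_j$ for which $F_{\nu_j}(0,1)=0$. By Jensen's inequality, the density of $y'$ given $y=0$, with respect to $\nu_j$, is at least $e^{-|y'|^2/2}$. Thus
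$$D_j(0)\to0,\qquad\int D_j(y)e^{-|y|^2/2}\nu_j(\mathrm dy)\to0.\tag6$$
By (1),
$$|F_{\nu_j}(y,\sigma)-F_{\nu_j}(y,1)-\alpha\log\sigma|\le\max(\sigma,\sigma^{-1})D_j(y).\tag7$$
Taking $y=0$ shows that Lemma 2 applies. By (6) and (7), for each $\sigma$ the limit $\nu$ satisfies (5) at $\nu$-almost every $y$. Continuity extends this to the whole support.

*Step 3: magnification preserves balance.* Let $\nu$ be balanced and $y_0\in\operatorname{supp}\nu$. Let $\nu_t$ be its image under $v\mapsto(v-y_0)/t$, normalized by $F_{\nu_t}(0,1)=0$. This measure is balanced, and $F_{\nu_t}(0,\sigma)=\alpha\log\sigma$. Lemma 2 gives a limit $\nu'$ along some sequence $t\to0$. We call it a *magnification* of $\nu$ at $y_0$.

Each point of $\operatorname{supp}\nu'$ is a limit of points of the supports of the $\nu_t$, so $\nu'$ is balanced. Moreover $0\in\operatorname{supp}\nu'$. Otherwise (2) would give $\alpha\log\sigma=F_{\nu'}(0,\sigma)\le C-c/\sigma^2$ for small $\sigma$.

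*Step 4: $F_\nu(\cdot,1)$ is constant on the support of a balanced measure.* The function $F_\nu(y,\sigma)+|y|^2/2\sigma^2$ is convex in $y$. On the support, (1) and (5) give $R_\nu=\alpha$, and hence $|\nabla F_\nu|\le\sqrt\alpha/\sigma$. For two points $y,y'$ of the support, therefore,
$$F_\nu(y',1)-F_\nu(y,1)=F_\nu(y',\sigma)-F_\nu(y,\sigma)\ge-\frac{\sqrt\alpha\,|y'-y|}\sigma-\frac{|y'-y|^2}{2\sigma^2}.$$
Let $\sigma\to\infty$, and then interchange $y$ and $y'$.

*Step 5: reduction of dimension.* Let $E$ be a linear subspace of least dimension carrying a balanced measure $\nu$. We claim that $\operatorname{supp}\nu=E$.

If not, take $x\in E\setminus\operatorname{supp}\nu$ and a nearest point $y_0$ of the support. Put $e=y_0-x$. Every $v$ in the support satisfies $2e\cdot(v-y_0)\ge-|v-y_0|^2$. So a magnification $\nu'$ at $y_0$ is carried by $\{v\in E:e\cdot v\ge0\}$.

By minimality, $\nu'$ is not carried by the boundary of this half-space. Its posterior mean therefore always has a strictly positive inner product with $e$. By (1), $a=\nabla F_{\nu'}(0,1)$ is a non-zero vector in $E$. Step 4 gives $a\cdot v=o(|v|)$ as $v\to0$ in $\operatorname{supp}\nu'$. A magnification of $\nu'$ at $0$ is then carried by $E\cap a^\perp$. This contradicts minimality and proves the claim.

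Now $F_\nu(\cdot,1)$ is constant on $E$. By (1), $\delta_{\nu,1}$ is unbiased on $E$. It is a function of the projection of the observation on $E$, so by completeness it equals that projection. Its risk is both $\alpha$ and the linear dimension of $E$. Hence $\alpha$ is an integer. □

## 5. Nearly full dimension: exact rates

The preceding proof gives no value for $\kappa_s(\alpha)-\alpha$. Near $\alpha=s$ we can be quantitative.

**Theorem 4.** *For fixed $s$, as $\varepsilon\downarrow0$,*
$$s-\kappa_s(s-\varepsilon)\ \asymp\ \omega_s(\varepsilon):=\begin{cases}\varepsilon^2\log(1/\varepsilon),&s=1,\\[2pt] \varepsilon\,\dfrac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)},&s=2,\\[6pt] \varepsilon,&s\ge3.\end{cases}$$

We work at noise level $1$. Write $J(q)=4\int|\nabla\sqrt q|^2$. By the identity of Brown (1971), a prior $\pi$ has Bayes risk $s-J(\pi*\phi)$. If $\pi$ has a density this is at least $s-J(\pi)$, as in the van Trees inequality.

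The problem is thus close to an eigenvalue problem, as in Levit (1980), but on a perforated domain. The dependence on $s$ comes from the capacity of the holes; compare Rauch and Taylor (1975). The logarithms in the numerators arise because a hole of small radius $h$ has an effect of size $e^{-c/h^2}$. The next lemma is one half of this assertion. Its oscillation estimate is borrowed from irregular sampling theory (Feichtinger and Gröchenig, 1992).

**Lemma 3.** *Let $d(x)$ be the distance from $x$ to a finite set $B$. Let $\delta$ be an estimator with $|\delta(z)-z|\le D$ for all $z$, whose risk function $\varrho$ satisfies $\varrho\le m\le s+1$ on $B$. Suppose that $d\le1$ on $\mathbb B(y,D)$, and that $d\le h\le1$ on $\mathbb B(y,1/h)$. Then*
$$(\phi*\varrho)(y)\le m+Ce^{-c/h^2},$$
*where $c$ and $C$ depend only on $s$.*

**Proof.** Take $y=0$. If $|z_0|\le D$, the risk bound at a point of $B$ within distance $1$ of $z_0$ gives $\int_{\mathbb B(z_0,1)}|\delta|^2\le C(1+|z_0|^2)$. For $|z|>D$ we have $|\delta(z)|\le2|z|$. Hence $\int(1+|\delta(z)|^2)e^{-|z|^2/8}\mathrm dz\le C$.

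Put $g=\phi\cdot(m-\varrho)$, which is non-negative on $B$. From
$$\phi(x)\varrho(x)=(2\pi)^{-s}\int|\delta(z)-x|^2e^{-|z|^2/4}e^{-|x-z/2|^2}\mathrm dz$$
we obtain $|g(x)|\le Ce^{-c|x|^2}$. In particular we may assume that $h$ is small. The same formula bounds the Fourier transform of $g$, and its derivatives up to order $s+1$, by $Ce^{-c|\xi|^2}$.

Let $\psi$ be a Schwartz function whose Fourier transform equals $1$ on the unit ball. For $1\le\tau\le1/h$, let $g_1$ be the convolution of $g$ with $\tau^s\psi(\tau\,\cdot)$. Fourier inversion gives
$$|g(x)-g_1(x)|\le Ce^{-c\tau^2}(1+|x|)^{-s-1}.$$
Tile $\mathbb R^s$ by cubes $Q$ of side $3h$. Bounding the oscillation of the convolution kernel by its gradient gives
$$\sum_Q|Q|\operatorname{osc}_Qg_1\le Ch\tau\|g\|_1.$$
Choose $\tau=c_1/h$, with $c_1$ so small that the right side is at most $\frac12\|g\|_1$.

Each cube inside $\mathbb B(0,1/h)$ meets $B$, so on it the negative part $g_-$ is at most $\operatorname{osc}_Qg$. The other cubes contribute at most $Ce^{-c/h^2}$ to $\|g_-\|_1$. Therefore $\|g_-\|_1\le\frac12\|g\|_1+Ce^{-c/h^2}$, and
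$$m-(\phi*\varrho)(0)=\int g=\|g\|_1-2\|g_-\|_1\ge-Ce^{-c/h^2}.\qquad\square$$

**Proof of Theorem 4: the lower bound on the risk.** For $s\ge3$ use Theorem 1. Let $s\le2$ and $\dim\Theta\ge s-\varepsilon$. Put $D=\log(1/\varepsilon)$. With a large constant $C_1$, define
$$h_0^{-2}=C_1D\quad(s=1),\qquad h_0^{-2}=C_1\log D\quad(s=2),\qquad h_i=2^{-i}h_0.$$

*Choice of scale.* For a large integer $K$, take a $1$-separated tangent set $B$ of diameter at most $2^K$ with at least $2^{K(s-2\varepsilon)}$ points. Let $N(t)$ be the volume of $\{d<t\}$, and put $a_j=\log\big(N(2^{j+1})/N(2^{j-1})\big)$.

For $j<0$ we have $a_j\le s\log4$. Also, for large $K$,
$$\sum_{j=0}^{K-1}a_j\le2\log\frac{N(2^K)}{N(1/2)}\le C\varepsilon K.$$
Averaging over $0\le j<K$, we find a $j$ with $\sum_{i\ge0}2^{-i}a_{j-i}\le C\varepsilon$. Dilate $B$ so that the length $2^j$ becomes $h_0$, and let $d$ and $N$ now refer to the dilated set. With $N_0=N(2h_0)$,
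$$N(2h_i)-N(h_i/2)\le C2^i\varepsilon N_0,\qquad i\ge0.$$
Let $\Gamma_i$ be a maximal $h_i$-separated subset of $\{d=h_i\}$. The open balls of radius $h_i/2$ about its points are disjoint and lie in $\{h_i/2<d<2h_i\}$. Hence
$$\#\Gamma_i\le C2^i\varepsilon N_0h_i^{-s}.\tag8$$

*Choice of prior.* Let $L=c_2h_0/\varepsilon$ for $s=1$, with $c_2$ small, and let $L=\varepsilon^{-1/4}$ for $s=2$. Let $\zeta(t)$ equal $0$ for $t\le2D$ and $1$ for $t\ge L$. In between, let it be linear in $t$ if $s=1$, and linear in $\log t$ if $s=2$. Define
$$v(x)=1\{d(x)<h_0\}\,\zeta(\operatorname{dist}(x,\Gamma_0)),\qquad\lambda=v^2\Big/\int v^2.$$
The function $v$ is Lipschitz, and $d<h_0$ on $\mathbb B(y,D)$ for every $y$ in its support.

Since $N(h_0)\ge(1-C\varepsilon)N_0$, (8) gives $\int v^2\ge N_0/2$. Each point of $\Gamma_0$ contributes at most $C/L$ to $\int|\nabla v|^2$ if $s=1$, and at most $C/\log L$ if $s=2$. Thus
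$$\lambda\le2/N_0,\qquad J(\lambda)\le C\omega_s(\varepsilon).\tag9$$

*Comparison with the risk on $B$.* Take a minimax estimator for $B$, and project its value at $z$ on $\mathbb B(z,D)$. The loss at $y$ can increase only when $|z-y|>D$, and it is then at most $4|z-y|^2$. The new risk $\varrho$ is therefore at most $m=M(B)+Ce^{-D^2/4}$ on $B$.

For $y\in\operatorname{supp}\lambda$, let $i(y)$ be the least $i\ge1$ such that $d>h_i$ somewhere in $\mathbb B(y,1/h_i)$. Since $D\ge1/h_0$, Lemma 3 applies at $y$ with $h=h_{i(y)-1}$.

If $i(y)=i$, then $\mathbb B(y,1/h_i)$ meets both $B$ and $\{d>h_i\}$, so $y$ lies within $2/h_i$ of $\Gamma_i$. By (8) and (9), these points $y$ have $\lambda$-measure at most $C2^i\varepsilon h_i^{-2s}$. Consequently
$$s-J(\lambda)\le\int\lambda\,(\phi*\varrho)\le m+C\varepsilon\sum_{i\ge1}2^ih_i^{-2s}e^{-c/h_i^2}\le m+C\varepsilon e^{-c'/h_0^2}.$$
The first inequality is Brown's identity for the prior $\lambda*\phi$, together with the fact that convolution decreases $J$. For large $C_1$ the last term is $O(\omega_s(\varepsilon))$. Hence $r(\Theta)\ge M(B)\ge s-C\omega_s(\varepsilon)$.

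**Proof of Theorem 4: the examples.** Use the model $\mathcal N(\theta,\mathrm{Id})$. Let $\Theta_m$ be the compact set of sums $\sum_{i\ge1}2^{-i}e_i$, with $e_i\in\{0,1\}^s$, in which no $m$ consecutive digits $e_i$ are the zero vector. Put $p=2^{-m}$.

The number $w_k$ of admissible words of length $k$ satisfies $w_{k+1}\ge2^sw_k-w_{k+1-m}$, where terms with negative index vanish. For large $m$, induction gives $w_{k+1}\ge2^s(1-2p^s)w_k$. Hence $\dim\Theta_m\ge s-Cp^s$. Choose $m$ so that $p^s\asymp\varepsilon$ and $\dim\Theta_m\ge s-\varepsilon$.

The set $\Theta_m$ misses all the cubes $2^{-j}(z+(0,p)^s)$ with $j\ge0$ and $z\in\mathbb Z^s$. Fix $h_*\le1$. For every large $n$, the set $\sqrt n\,\Theta_m$ therefore misses open balls of some radius $h\in[h_*/2,h_*]$, whose centres $x_i$ form a translated cubic lattice of spacing $L=2h/p$. Let $\pi$ be any prior on $\sqrt n\,\Theta_m$, and put $u=\sqrt{\pi*\phi}$. We bound $J=J(u^2)$ from below.

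We use a test function of the kind familiar from linear programming bounds (Cohn and Elkies, 2003). Take a Schwartz function $f$ with compactly supported Fourier transform, with $\int f=1$, and with $f(x)\le0$ for $|x|\ge1$. A multiple of $(1-|x|^2)\psi(tx)^2$ will do, where $\psi$ is a non-zero real band-limited Schwartz function and $t$ is large.

Dividing Fourier transforms, we can write $h^{-s}f(\cdot/h)=\phi*\eta$, where
$$\int\eta=1,\qquad|\eta(x)|\le A(1+|x|)^{-2s-3},\qquad A=e^{C/h^2}.$$
Since $\pi$ gives no mass to the holes,
$$\int\eta(x)u(x_i+x)^2\mathrm dx=\int h^{-s}f\big((y-x_i)/h\big)\pi(\mathrm dy)\le0.\tag{10}$$

Let $u_i$ be the mean of $u$ on $\mathbb B(x_i,1)$, and put
$$V_i=\int(1+|x|)^{-2s-3}\big(u(x_i+x)-u_i\big)^2\mathrm dx.$$
For $t\ge1$, Poincaré's inequality gives $\int_{\mathbb B(x_i,t)}(u-u_i)^2\le Ct^{s+2}\int_{\mathbb B(x_i,t)}|\nabla u|^2$. Summing over dyadic $t$, we get
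$$V_i\le C\int(1+|x|)^{-s-1}|\nabla u(x_i+x)|^2\mathrm dx,\qquad\text{so that}\qquad\sum_iV_i\le CJ.$$
Expanding the square in (10) about $u_i$ gives $u_i^2\le CAu_i\sqrt{V_i}+AV_i$. Thus $\sum_iu_i^2\le CA^2J$.

Let $Q_i$ be the cube of side $L$ centred at $x_i$, and let $\bar u_i$ be the mean of $u$ on it. For $x\in Q_i$ we have the usual potential estimate $|u(x)-\bar u_i|\le C\int_{Q_i}|\nabla u(z)||x-z|^{1-s}\mathrm dz$. Averaging it over $\mathbb B(x_i,1)$ and using Cauchy–Schwarz gives
$$|u_i-\bar u_i|^2\le CG(L)\int_{Q_i}|\nabla u|^2,\qquad G(L)=\int_{[-L/2,L/2]^s}(1+|x|)^{2-2s}\mathrm dx.$$
Here $G(L)$ has order $L$, $\log L$ or $1$, according as $s=1$, $s=2$ or $s\ge3$. In each case $L^2\le CL^sG(L)$. Applying Poincaré's inequality on each $Q_i$ and summing, we obtain
$$1=\int u^2\le CL^s\big(A^2+G(L)\big)J.$$

Choose $h_*^{-2}=c_3\log(1/\varepsilon)$ for $s=1$, $h_*^{-2}=c_3\log\log(1/\varepsilon)$ for $s=2$, and $h_*=1$ for $s\ge3$. If $c_3$ is small, then $A^2\le CG(L)$. Since $L^s\asymp h_*^s/\varepsilon$, it follows that $J\ge c\,\omega_s(\varepsilon)$ for every prior $\pi$. Brown's identity and the minimax theorem give $r_n(\Theta_m)\le s-c\,\omega_s(\varepsilon)$ for all large $n$. □

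## 6. Infinite dimensional parameters

Step 5 in the proof of Theorem 3 used the finite dimension of the surrounding space. This cannot be avoided. Suppose we observe $\theta+n^{-1/2}\xi$, where $\xi$ is white noise on an infinite dimensional separable Hilbert space. Define $r_n$ and $r$ using squared norm loss.

**Theorem 5.** *In the white noise model, $r(\Theta)\ge\dim\Theta$ for every non-empty compact set $\Theta$. For every real $\alpha\ge1$ there is a compact curve $\Theta$ with $\dim\Theta=\alpha$ and $r_n(\Theta)\uparrow\alpha$.*

**Proof.** By sufficiency, the problem on a finite set reduces to its affine span. Its minimax risk is a continuous function of the mutual distances. Define tangent sets by convergence of the rescaled mutual distances. The proofs of Lemma 1 and Theorem 1 then apply, since (4) does not involve $s$.

For $\alpha\ge1$ there is a helix $\gamma$ with $\|\gamma(t)-\gamma(t')\|=|t-t'|^{1/\alpha}$ for all real $t,t'$ (von Neumann and Schoenberg, 1941). Put $\Theta=\gamma([0,1])$, so that $\dim\Theta=\alpha$. Since $\sqrt n\,\Theta$ is isometric to $\gamma([0,n^{\alpha/2}])$, the sequence $r_n$ is non-decreasing. Its limit is at least $\alpha$.

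It remains to show that the normalized Bayes risk $b$ of any finitely supported prior, at any noise level, is at most $\alpha$. By continuity and dilation we may assume that the prior is carried by $t\in\{0,\dots,\ell\}$ for some integer $\ell$. Let $\sigma_1$ be the noise level. For each integer $k\ge1$, the image of the prior under $t\mapsto kt$ has Bayes risk $b\sigma_k^2$ at noise level $\sigma_k=\sigma_1k^{1/\alpha}$. So does every translate of this image.

The uniform distribution on $\{0,\dots,N-1\}$ dominates $1/N$ times the sum of $N-k\ell$ such translates. Its Bayes risk at $\sigma_k$, and hence at every larger noise level, is at least $(1-k\ell/N)b\sigma_k^2$. By (3),
$$\log N\ge H(\sigma_1)\ge\Big(1-\frac\ell{\log N}\Big)b\sum_{k\le N/\log N}\int_{\sigma_k}^{\sigma_{k+1}}\frac{\sigma_k^2}{\sigma^3}\,\mathrm d\sigma=(1+o(1))\frac b\alpha\log N.$$
Letting $N\to\infty$ gives $b\le\alpha$. □

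For $\alpha=2$ one can take $\gamma(t)=1_{[0,t]}$, $0\le t\le1$. This is the change-point model, with minimax integrated squared error $(2+o(1))/n$.

Two questions remain. We have not determined $\kappa_s(\alpha)$ exactly at any non-integer $\alpha$. Nor do we know whether equality in the white noise bound can occur at a dimension strictly between $0$ and $1$.
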